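# Holgura: Near-Optimal Coflow Slowdown for Every Size Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present Holgura, an online rate allocation for coflows that arrive to a big switch as a Poisson process. At load $1-\varepsilon$, a coflow touching $k$ ports has expected slowdown $O(\varepsilon^{-1}\log^3(k/\varepsilon))$ relative to an empty network. The bound does not depend on the number of ports, on the size distribution, or on correlations among the flows of a coflow. Holgura is clairvoyant, knows the workload distribution, and sets fractional rates. Some workloads force slowdown $\Omega(\varepsilon^{-1}\log k)$.

We also show that rate control and the big switch are both needed. On suitable workloads, every design that only orders coflows is unstable at loads just above $1/2$. In certain very large networks with four links per route, every scheduler has slowdown $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$.

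## 1. INTRODUCTION

Sincronia [1] shows that a good ordering of coflows, combined with any order-preserving transport, gives average completion time within a constant factor of the optimal. Its guarantees measure completion from time zero. In a network that runs for a long time, such guarantees say little about how long a coflow waits. Sincronia's online evaluation therefore reports a different quantity, at loads up to 0.9. This is the *slowdown*: the time from arrival to completion, divided by the time the coflow would need if it were alone.

For a single link with Poisson arrivals, slowdown is well understood. At load $1-\varepsilon$, processor sharing gives every job expected slowdown $1/\varepsilon$, whatever the size distribution [2]. Can a datacenter fabric promise something similar to every coflow?

Known methods fall short in one of two ways. Insensitive bandwidth sharing [3, 4] handles all size distributions, but its bound is $k/\varepsilon$ for a coflow touching $k$ ports, and a shuffle may touch thousands. Batching [5] is logarithmic in the number of ports, but it pays $1/\varepsilon^2$ and assumes light tails.

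This paper obtains, up to logarithmic factors, the best features of both. Our results, all for Poisson arrivals, are:

- **A guarantee for every coflow (Theorem 1).** On a big switch with a known workload distribution, expected slowdown is $O(\varepsilon^{-1}\log^3(k/\varepsilon))$, where $k$ is the coflow's own width. A small coflow keeps this guarantee even if other coflows have infinite size variance. In the worst case over workloads, the bound is optimal up to polylogarithmic factors (Claim 1).
- **Ordering is not enough (Theorem 2).** Order-preserving designs can lose almost half of the switch's throughput, however the order is chosen or updated.
- **Congestion in the core changes the exponent (Theorem 3).** For arbitrary fixed routes, the worst-case dependence on load is essentially $1/\varepsilon^2$. Four links per route already force this.

The main difficulty is that coflows of all sizes must share the same spare capacity $\varepsilon$. Dividing it among size classes costs a factor that grows with the number of classes, and that number is unbounded. In Holgura, large coflows instead absorb the fluctuations that small coflows create. We charge the noise of each class to an increase in entropy. All classes draw on one entropy budget of $O(\log k)$.

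## 2. HOLGURA OVERVIEW

### 2.1 Coflows and Workloads

The switch has $m$ ingress and $m$ egress ports of unit capacity. A coflow $D$ has a flow of size $D_e\ge0$ for each pair $e=(p,q)$ of an ingress port and an egress port. Let $D(p)$ be its total data at port $p$. Its *size* $s(D)=\max_pD(p)$ is its oracle completion time in the terminology of [1]. Its *width* is the number of ports with $D(p)>0$. We choose units so that all sizes are at least 1.

A *workload* is a measure $\mu$ on coflows. The network starts empty at time 0, and coflows arrive as a Poisson process of intensity $dt\times\mu$. Port $p$ has load $\rho_p=\int D(p)\,d\mu$. We assume only that $\max_p\rho_p\le1-\varepsilon$.

### 2.2 Problem Statement and Prior Results

A scheduler learns each coflow on arrival. It may assign any rates that respect the capacities, and change them at any time.

To speak of one particular coflow, we *plant* it: we add a given $D$ to the arrivals at a given time. By the Mecke formula [6], bounds for planted coflows also hold for averages over actual arrivals. Our lower bounds concern the *mean slowdown*. This is the limit superior, as $t\to\infty$, of the expected total slowdown of the arrivals in $[0,t]$ divided by their expected number.

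**Insensitive sharing [3, 4].** Treat each coflow as one job whose flows advance together. The store-and-forward allocation then gives expected delay $\sum_pD(p)/(1-\rho_p)$, and hence slowdown at most $k/\varepsilon$.

**Batching [5].** For independent, light-tailed flow sizes and a fixed load, mean coflow delay $O(\log m)$ is achievable and is optimal in the worst case. Heavy tails are left open there.

## 3. HOLGURA DESIGN

We describe the design for coflows of width at most $k$, with a slack parameter $\varepsilon\in(0,1]$. Theorem 1 runs one copy for each range of widths.

### 3.1 Classes, Rounds and Notation

Let $M=k/\varepsilon\ge2$, and let $C$ be a large absolute constant. Set

$$G=\lceil C\log_2M\rceil,\quad H_0=1+\ln(1+k),\quad \eta=\frac{\varepsilon}{\sqrt G},\quad \gamma=\frac1{GH_0},\quad T=\frac1{\eta\gamma},\quad K=\lceil G/\eta\rceil .$$

*Class* $\ell\ge0$ contains the coflows with size in $(2^{\ell-1},2^\ell]$. For this class, time is cut into *rounds* of length $\tau_\ell=2^\ell T$. *Batch* $n$ consists of the class's arrivals in round $n$. It is served in rounds $n+1$ and $n+2$. The scheduler fills negative time with dummy coflows sampled from $\mu$. These affect its computations but carry no data.

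Within class $\ell$, we measure both time and data in units of $2^\ell$. Rates are unchanged, rounds have length $T$, and $D(p)\le1$. Let $\mu_\ell$ be the rescaled workload of the class, and let $\Lambda=\int D\,d\mu_\ell$. We omit the subscript $\ell$ when it is clear.

For a vector $a$ indexed by pairs, $Ba$ lists its port totals, with a plus sign at ingress ports and a minus sign at egress ports. For a port vector $y$, let $\nabla y=B^{\top}y$, so that $(\nabla y)_{pq}=y_p-y_q$. Write $\circ$ for the entrywise product. Define

$$L=B\,\mathrm{diag}(\Lambda)B^\top,\qquad P_u=e^{-uL},\qquad R=\eta(L+\eta I)^{-1}=\int_0^\infty\eta e^{-\eta u}P_u\,du,\qquad Q=I-R .$$

The matrix $L$ is a graph Laplacian with eigenvalues in $[0,2]$. The matrices $P_u$ and $R$ are symmetric and stochastic, and $LR=\eta Q$.

### 3.2 Rate Allocation

The basic step gives each flow of a batch a coefficient near $\kappa$. It steers these coefficients by a price vector $y$ and by the imbalance accumulated so far. The function clip truncates each entry to $[-\frac14,\frac14]$.

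**Algorithm 1: BALANCE$(\kappa,y)$**, on a batch with coflows $D_j$ arriving at offsets $u_j\in[0,T]$.

1. Set $\phi(0)=0$. Sweep $u$ from $0$ to $T$, with $\theta(u)=\kappa-\mathrm{clip}(\nabla y+\nabla\phi(u^-))$.
2. At $u_j$, give coflow $j$ the coefficients $\theta(u_j)$, and add $\gamma B(D_j\circ\theta(u_j))$ to $\phi$.
3. Between arrivals, let $\phi'=-\gamma B(\Lambda\circ\theta)-\gamma L\phi$.
4. Return the coefficients and $\phi(T)$.

Holgura uses this step twice. The first use divides a batch between its two rounds. The second use bends its rates around the current fluctuations of smaller coflows.

**Algorithm 2: Nominal rates** of class $\ell$, at a time $t$ in its round $n+1$.

1. Let $\zeta_i=\gamma B\big(\sum_{j\in\text{batch }i}D_j-T\Lambda\big)$ and $z_n=\sum_{i=0}^{K-1}RQ^i\zeta_{n-1-i}$.
2. Run BALANCE$(\frac12,z_n)$ on batch $n$. Call the outputs $\alpha_j$ and $\phi_n$.
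3. Run BALANCE$(0,Rx_{\ell-G}(t))$ on batch $n$. Call the outputs $\beta_j(t)$ and $\phi^t$. Here $x_{\ell'}=0$ for $\ell'<0$.
4. Give coflow $j$ the nominal rates $D_j\circ(\alpha_j+\beta_j(t))/T$ if it is in batch $n$, and $D_j\circ(1-\alpha_j)/T$ if it is in batch $n-1$.
5. Pass to class $\ell+G$ the vector

$$x_\ell(t)=Rx_{\ell-G}(t)+z_n+\phi_n-\phi_{n-1}+\phi^t. \tag{1}$$

All coefficients in step 4 lie in $[0,1]$. The outputs at time $t$ depend only on arrivals of classes at most $\ell$ during $[t-(K+3)\tau_\ell,\,t]$.

**Admission.** A flow of class $\ell$ is *on* at time $t$ if, at each of its ports $p$, the nominal rates of classes at most $\ell$ sum to at most $\rho_p+\varepsilon/4$. A flow that is on receives $1+\varepsilon/4$ times its nominal rate. Other flows receive nothing.

**Rescue lane.** The *deadline* of batch $n$ is the end of round $n+2$. A coflow that is unfinished at its deadline is *late*. It enters a lane that has capacity $\varepsilon/4$ at every port. The lane orders coflows by class, smallest first, and then by arrival time. In this order, it gives each unfinished flow the largest rate that still fits.

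Port $p$ therefore carries at most $(1+\varepsilon/4)(\rho_p+\varepsilon/4)+\varepsilon/4\le\rho_p+\varepsilon$.

**Formal statement of results.** The proofs are in §10 and §11.

**Theorem 1.** *For every Poisson workload with load at most $1-\varepsilon$ on a big switch, there is an online scheduler, built from $\mu$, with the following property. Every coflow of width $k$, planted at any time, has expected slowdown $O(\varepsilon^{-1}\log^3(k/\varepsilon))$. The implied constant is absolute.*

**Claim 1.** *For all large $k$ and small $\varepsilon$, there is a workload of load $1-\varepsilon$ and width at most $k$ on which every scheduler has mean slowdown $\Omega(\varepsilon^{-1}\log k)$.*

### 3.3 Per-Flow Rate Allocation Is Necessary

Following [1], call a design *order-preserving* if it maintains an order of the unfinished coflows, and every unfinished flow always has a port saturated by its own coflow and earlier ones. The order may change arbitrarily over time.

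**Theorem 2.** *For every integer $r\ge1$ and every $\rho\in(\frac{r+1}{2r+1},1)$, there is a workload of load $\rho$ on a switch with $m=\binom{2r+1}{r}$ such that, under every order-preserving design, the number of unfinished coflows almost surely grows linearly in time.*

On a $3\times3$ switch this happens at every load above $2/3$. There is no conflict with [1]: halving throughput changes completion times measured from time zero by only a constant factor.

## 4. BEYOND THE BIG SWITCH

Now let the network be any finite set of unit-capacity links, and let each flow have a fixed route, which is a set of links. Size, width and load are defined using links in place of ports.

**Theorem 3.** *(a) In every such network, for every Poisson workload of load at most $1-\varepsilon$ and width at most $k$, an online scheduler built from $\mu$ gives every planted coflow of width at most $k$ expected slowdown $O(\varepsilon^{-2}\log(k/\varepsilon))$.*

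*(b) For every small $\varepsilon$, there is a network with $\exp(\varepsilon^{-o(1)})$ links and four links per route, and a workload of load $1-\varepsilon$, on which every scheduler has mean slowdown $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$. This holds even for offline schedulers.*

In part (b), every polylogarithm of the width is $\varepsilon^{-o(1)}$. So no bound of the form in Theorem 1 holds for four-link routes.

## 5. OPEN PROBLEMS

**Logarithmic factors.** Theorem 1 and Claim 1 do not match exactly. For narrow coflows, the bound $k/\varepsilon$ is better than ours.

**Simpler control.** Holgura is centralized and uses the workload distribution. We have not implemented it, and our constants are large. It would be valuable to obtain the same guarantee from a rule that uses no statistics.

**Structured fabrics.** Theorem 3(b) uses artificial routes. Three-link routes and oversubscribed trees remain open.

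## 6. RELATED WORK

**Coflow scheduling.** Sincronia [1] and later approximation algorithms [7, 8] minimize completion time measured from time zero. For adversarial online arrivals, competitive ratios for response time are polynomial without extra speed, even for single flows [9]. The closest work to ours is by Liang and Modiano [5]. We borrow their use of a separate lane for rare overflows, which builds on [10].

**Switch queueing.** For independent unit packets, Shah, Tsitsiklis and Zhong [11] conjectured a total queue length of order $m/\varepsilon$. See [4, 12, 13] for progress. That work concerns packet averages, whereas a coflow waits for the last of many correlated flows of unequal sizes.

**Techniques.** Lemma 1 adapts the heat-flow and entropy approach to the localization of electrical flows of Gurel-Gurevich, Nachmias and Sachdeva [14]. The feedback in Algorithm 1 is in the spirit of the self-balancing walk [15]. The graphs in Theorem 2 generalize the 6-cycle and the Desargues graph, which are known obstacles to greedy matching [16, 17]. Theorem 3(b) uses Grolmusz's matching vectors [18] and Efremenko's decoding polynomial [19].

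## 7. PROOF OUTLINE FOR THEOREM 1

The nominal load of class $\ell$ equals its mean plus $\eta(x_\ell-x_{\ell-G})$, up to tiny errors. These terms telescope over classes, so it is enough to keep each $x_\ell$ small.

Test $x_\ell$ against a probability vector $h$. By (1), class $\ell$ adds some noise and passes the smoother test vector $Rh$ down to class $\ell-G$. We show that the variance of the added noise is at most a multiple of the entropy gained in moving from $h$ to $Rh$. The total gain is at most $H_0$, however many classes there are.

The corrections $\beta_j(t)$ respond to classes that fluctuate at least $2^G$ times faster than class $\ell$. They therefore average out over a round, and almost every coflow meets its deadline. The rescue lane serves the others.

## 8. CONCLUSION

With Poisson arrivals and known statistics, a big switch can give every coflow nearly the guarantee that processor sharing gives on a single link. Ordering alone cannot provide this guarantee, and general networks do not admit it.

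## 10. ANALYSIS OF HOLGURA

In §10.1–10.3 we assume widths at most $k$ and $\rho_p\le1$. Call a quantity *negligible* if it is at most $M^{-bC}$ for an absolute constant $b>0$ and all large $C$. The quantities $k$, $1/\varepsilon$, $1/\eta$, $1/\gamma$, $T$ and $K$ are all at most $(CM)^{O(1)}$. Multiplying by them, or taking a square root, preserves negligibility.

We use the standard exponential bound for Poisson martingales. Let $X$ be the integral of a predictable function $f$ against a compensated Poisson measure. Suppose that $|f|\le\gamma$, and that the integral of $f^2$ against the intensity is always at most $v$. Since $e^a-1-a\le a^2$ for $|a|\le1$,

$$\ln\mathbb E\,e^{\lambda X}\le\lambda^2v\qquad(|\lambda|\le1/\gamma).\tag{2}$$

A planted point adds one term of absolute value at most $\gamma$. This increases the bound by at most $\gamma|\lambda|$.

### 10.1 One Entropy Budget for All Classes

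For a probability vector $h$ on the ports, define

$$H(h)=-\sum_p(h_p+1/k)\ln(1+kh_p).$$

This function is concave. It takes values in $[-H_0,0]$, since the $p$-th summand lies between $0$ and $h_p\ln(1+k)+h_p$. For a fixed class, put

$$g(h)=H(Rh)-H(h),\qquad V(h)=\int\Big(\sum_eD_e|(\nabla h)_e|\Big)^2d\mu_\ell .$$

**Lemma 1.** *For every probability vector $h$, $\ \int_0^\infty e^{-\eta u}V(P_uh)\,du\le g(h)$.*

**Proof.** Let $\tilde h=h+1/k$. The logarithmic mean is at most the arithmetic mean, so

$$(\nabla h)_{pq}^2\le\tfrac12(\tilde h_p+\tilde h_q)\,(\nabla h)_{pq}(\nabla\ln\tilde h)_{pq}.$$

Since $D(p)\le1$ and $\sum_eD_e\le k/2$, we have $\sum_{pq}D_{pq}(\tilde h_p+\tilde h_q)/2\le1$. Cauchy–Schwarz now gives

$$V(h)\le\sum_e\Lambda_e(\nabla h)_e(\nabla\ln\tilde h)_e=\langle Lh,\ln\tilde h\rangle .$$

Applied to $P_uh$, this says $V(P_uh)\le\frac d{du}H(P_uh)$. Integrating by parts bounds the integral in the lemma by $\int_0^\infty\eta e^{-\eta u}H(P_uh)\,du-H(h)$. By concavity, this is at most $g(h)$. ∎

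**Lemma 2.** *Let $Y$ be either $z_n$, or the vector $\phi(u)$ in a run of BALANCE with $\kappa\in\{0,\frac12\}$ and with $y$ independent of the batch. For every probability vector $h$ and all $|\lambda|\le1/\gamma$,*

$$\ln\mathbb E\,e^{\lambda\langle h,Y\rangle}\le3\lambda^2\gamma\,g(h).$$

**Proof.** For $\phi$, condition on $y$, and let $\tilde N$ be the compensated Poisson measure of the batch. Solving the dynamics of Algorithm 1 gives

$$\phi(u)=\gamma\int_0^u\!\!\int P_{\gamma(u-u')}B(D\circ\theta(u'))\,\tilde N(du',dD).$$

As $|\theta_e|\le1$, the integrand for $\langle h,\phi(u)\rangle$ is at most $\gamma$ in absolute value. Since $\gamma T=1/\eta$, its squared integral is at most

$$\gamma^2\int_0^TV(P_{\gamma u}h)\,du=\gamma\int_0^{1/\eta}V(P_uh)\,du\le3\gamma g(h).$$

For $z_n$, the integrand on batch $n-1-i$ is $\gamma\langle h,RQ^iBD\rangle$. For eigenvalues $\sigma,\sigma'$ of $L$,

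$$\sum_{i\ge0}\frac{\eta^2(\sigma\sigma')^i}{((\sigma+\eta)(\sigma'+\eta))^{i+1}}=\frac\eta{\sigma+\sigma'+\eta}.$$

Expanding in an eigenbasis therefore gives

$$\sum_{i\ge0}\langle h,RQ^iBD\rangle^2=\eta\int_0^\infty e^{-\eta u}\langle P_uh,BD\rangle^2\,du .$$

The right side is at most 1, so the integrand is at most $\gamma$ in absolute value. By Lemma 1, its squared integral is at most $\gamma^2T\eta\,g(h)=\gamma g(h)$. In both cases (2) applies. ∎

**Lemma 3.** *For all $\ell$ and $t$, every probability vector $h$, and all $|\lambda|\le G/4$,*

$$\ln\mathbb E\,e^{\lambda\langle h,x_\ell(t)\rangle}\le48\lambda^2/G.$$

*With a planted coflow, the bound increases by at most $4\gamma|\lambda|$.*

**Proof.** Condition on the classes below $\ell$. Apply Lemma 2 and Hölder's inequality to the last four terms of (1). This gives

$$\mathbb E\,e^{\lambda\langle h,x_\ell(t)\rangle}\le e^{48\lambda^2\gamma\,(H(R_\ell h)-H(h))}\;\mathbb E\,e^{\lambda\langle R_\ell h,\,x_{\ell-G}(t)\rangle}.$$

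The vector $R_\ell h$ is again a deterministic probability vector, so we may iterate. The entropy differences telescope to at most $H_0$, and $\gamma H_0=1/G$. A planted coflow adds a term to at most four of the martingales used. ∎

Differentiating at $\lambda=0$ shows that, without planting, $\langle h,x_\ell(t)\rangle$ has mean zero and variance at most $96/G$.

Define the *clipping error* of a run of BALANCE by

$$r(u)=\nabla(y+\phi(u^-))-\mathrm{clip}\,\nabla(y+\phi(u^-)).$$

In both runs of Algorithm 2, every coordinate $Y$ of $y$ or $\phi(u^-)$ satisfies the bound of Lemma 3. Taking $\lambda=\pm G/2000$ gives

$$\Pr(|Y|>a)\le2\exp\big(-G(a-0.024-4\gamma)/2000\big).$$

So $\mathbb E(|Y|-\frac1{16})_+$ is negligible. Each $|r_e(u)|$ is at most a sum of four terms $(|Y|-\frac1{16})_+$. Hence, with or without a planted coflow,

$$\sup_{u,e}\mathbb E|r_e(u)|\ \text{ is negligible.}\tag{3}$$

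### 10.2 Almost Every Coflow Meets Its Deadline

**Lemma 4.** *Plant a coflow of class $\ell$. Fix a port $p$ and a time $t$ in the coflow's two service rounds. The probability that the nominal rates of classes at most $\ell$ sum to more than $\rho_p+\varepsilon/4$ at $p$ is negligible.*

**Proof.** In Algorithm 1 we have $\theta=\kappa-\nabla y-\nabla\phi+r$. So between arrivals,

$$\phi'=-\gamma\big(\kappa B\Lambda-Ly+B(\Lambda\circ r)\big).$$

Integrating over $[0,T]$ and dividing by $\gamma T=1/\eta$ gives

$$\frac1T\sum_jB(D_j\circ\theta(u_j))=\kappa B\Lambda-Ly+\eta\phi(T)+\frac1T\int_0^TB(\Lambda\circ r)\,du.\tag{4}$$

Next, $LR=\eta Q$ and the definition of $z_n$ give

$$\eta\zeta_{n-1}+Lz_{n-1}-Lz_n=\eta z_n+\eta Q^K\zeta_{n-1-K}.$$

Apply (4) to the three runs that determine a class's rates at time $t$. The total demand of batch $n-1$, divided by $T$, has signed port totals $B\Lambda+\eta\zeta_{n-1}$. Using (1), the signed nominal load of the class is

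$$B\Lambda+\eta\big(x_\ell(t)-x_{\ell-G}(t)\big)+\eta Q^K\zeta_{n-1-K}+\mathrm{err}_\ell,\tag{5}$$

where $\mathrm{err}_\ell$ is a signed sum of three clipping integrals from (4).

Sum (5) over the classes $\ell'\le\ell$. The first terms contribute load at most $\rho_p$. Let $\rho_p^{\ell'}$ be the load of class $\ell'$ at $p$. We bound the other three terms in turn.

*Clipping.* By (3), $\mathbb E|(\mathrm{err}_{\ell'})_p|$ is at most $\rho^{\ell'}_p$ times a negligible quantity. So the sum over classes has negligible expected absolute value.

*Truncation.* The batches that appear in these terms do not contain the planted coflow. The terms are independent across classes and have mean zero. Let $f=Q^K\mathbf 1_p$. The variance of one term at $p$ is at most

$$\eta^2\gamma^2T\,V(f)\le k\langle f,Lf\rangle\le k\Big(\frac2{2+\eta}\Big)^{2K}L_{pp}\le k\,e^{-G/2}\rho_p^{\ell'}.$$

So the total variance is negligible.

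*Main term.* The second terms telescope to $\eta S$, where $S=\sum_{\ell-G<\ell'\le\ell}x_{\ell'}(t)$. These summands depend on disjoint sets of classes, so they are independent. By Lemma 3, $\ln\mathbb E\,e^{\lambda S_p}\le48\lambda^2+4\gamma|\lambda|$. Taking $\lambda=\pm\sqrt G/800$ gives

$$\Pr(\eta|S_p|>\varepsilon/8)=\Pr(|S_p|>\sqrt G/8)\le e^{-\Omega(G)}.$$

By Markov's and Chebyshev's inequalities, the clipping and truncation terms together exceed $\varepsilon/8$ with negligible probability. ∎

**Lemma 5.** *A planted coflow is late with negligible probability.*

**Proof.** Let the coflow be in class $\ell$ and batch $n$, at offset $u^*$. A bar will denote the average over times $t$ in round $n+1$, for quantities in step 3 of Algorithm 2. We first show that $\mathbb E|\bar\beta_e|$ is negligible for each of its flows $e$.

The input $y^t=Rx_{\ell-G}(t)$ is unaffected by planting. Its coordinates have mean zero and variance at most $96/G$. Its values at times more than $(K+3)2^{-G}\tau_\ell$ apart are independent. Hence each coordinate of $\bar y$ has negligible second moment. Put $f(u)=\bar r(u)-\nabla\bar y$. With (3), we find that $\delta_1=\sup_{u,e}\mathbb E|f_e(u)|$ is negligible.

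Now average the dynamics of $\phi$ over $t$. Between arrivals, $\bar\phi'=-\gamma B(\Lambda\circ f)$. At an arrival $D$,

$$\bar\phi\ \mapsto\ \big(I-\gamma B\,\mathrm{diag}(D)B^\top\big)\bar\phi+\gamma B(D\circ f).$$

The matrix in parentheses has nonnegative entries, and $f$ is predictable. So for $u<u^*$, the vector $a(u)=(\mathbb E|\bar\phi_p(u)|)_p$ satisfies

$$a'\le-\gamma La+2\gamma\delta_1\mathbf 1 .$$

At a largest coordinate of $a$ we have $(La)_p\ge0$. Therefore $\max_pa_p\le2\gamma T\delta_1$. Since $\bar\beta=f(u^*)-\nabla\bar\phi(u^{*-})$, it follows that $\mathbb E|\bar\beta_e|$ is negligible.

Let $F_e$ be the time for which flow $e$ is off during its two rounds, divided by the length of a round. By Lemma 4, $\mathbb EF_e$ is negligible. All coefficients are at most 1, so the flow is offered service at least

$$(1+\varepsilon/4)(1+\bar\beta_e-F_e)D_e.$$

This is at least $D_e$ when $|\bar\beta_e|+F_e\le\varepsilon/5$. Markov's inequality and a union bound over at most $k^2$ flows finish the proof. ∎

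### 10.3 The Rescue Lane

The next lemma holds for arbitrary routes. Let $\Delta_\ell=(K+5)\tau_\ell$.

**Lemma 6.** *Suppose that whether a coflow of class $\ell$ is late depends only on arrivals of classes at most $\ell$ in the $\Delta_\ell$ time units before its deadline. Suppose also that every planted coflow is late with probability at most $\delta$, where $\delta$ is negligible. Then a planted coflow of class $\ell$ spends expected time at most $\tau_\ell$ in the lane.*

**Proof.** Fix $\ell$ and a horizon $t_{\max}$. Put $\Delta=\Delta_\ell$, $c=\varepsilon/4$ and $A=8k^2/c$. Let $U$ be the supremum of

$$w^2\Pr(\text{the coflow is in the lane at time }t_0+w)$$

over planted coflows of class at most $\ell$, with deadline $t_0$ and with $t_0+w\le t_{\max}$. Clearly $U<\infty$.

Consider such a coflow, and let $w\ge48k\Delta/c$. Suppose that it is in the lane at time $t_0+w$. Then throughout $[t_0,t_0+w]$, one of its links is saturated by this coflow and those ahead of it. So one of its at most $k$ links, say $p$, carries at least $cw/k$ of their data. Call such a coflow *old* if it entered the lane by time $t_0-Aw$, and *recent* otherwise. One of the two kinds contributes at least $cw/(2k)$.

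*Old coflows.* These are still in the lane at time $t_0$. Their progress is unaffected by the planted coflow. Indeed, each is either in a smaller class, or is in the same class and had its deadline before the planted coflow arrived. By the Mecke formula, their expected total demand at $p$ is at most

$$\rho_p\int_{Aw}^\infty\frac{U\,dv}{\max(Aw,\,v-3\tau_\ell)^2}\le\frac{2U}{Aw}.$$

By Markov's inequality and a union bound over links, the old case has probability at most $4k^2U/(cAw^2)=U/(2w^2)$.

*Recent coflows.* Cover $[t_0-Aw,\,t_0+w]$ by $N\le3Aw/\Delta$ consecutive blocks of length $\Delta$. Let $Y_b$ be the demand at $p$ of the coflows of class at most $\ell$ that enter the lane in block $b$. It is determined by the arrivals in blocks $b-1$ and $b$, so the $Y_b$ are 1-dependent.

Each $Y_b$ is at most the planted demand plus a compound Poisson variable with mean at most $2\Delta$ and jumps at most $\Delta$. Hence $\mathbb EY_b^4=O(\Delta^4)$. The planted coflow affects at most two blocks, and these have $\mathbb EY_b\le3\Delta$. All other blocks have $\mathbb EY_b\le2\delta\Delta$, by the Mecke formula. Thus

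$$\mathbb E\sum_bY_b\le6\delta Aw+6\Delta\le\frac{cw}{4k}.$$

The fourth central moment of the sum is $O(N^2\Delta^4)=O(A^2w^2\Delta^2)$. So the recent case has probability at most $(w_0/w)^2$, for some $w_0=M^{O(1)}\Delta$ with $w_0\ge48k\Delta/c$.

For $w\le w_0$, the bound $(w_0/w)^2$ on the whole probability is trivial. Hence $U\le w_0^2+U/2$, so $U\le2w_0^2$ for every horizon. The expected time in the lane is at most

$$\int_0^\infty\min(\delta,\,2w_0^2/w^2)\,dw\le3\sqrt\delta\,w_0\le\tau_\ell.\qquad∎$$

### 10.4 Proofs of the Upper Bounds

**Proof of Theorem 1.** A deadline falls at most $3\tau_\ell$ after arrival, and $\tau_\ell\le2Ts(D)$. By Lemmas 5 and 6, the design of §3 gives expected slowdown at most

$$8T=O\big(\varepsilon^{-1}\log k\,\log^{3/2}(k/\varepsilon)\big),$$

and it uses at most $\rho_p+\varepsilon$ at each port $p$.

Now assign a coflow of width $k$ to the least $i\ge1$ with $k\le2^{2^i}$. Run one copy of the design for each $i$, with width bound $2^{2^i}$ and slack $\varepsilon/(2i^2)$. The slacks sum to less than $\varepsilon$, so the copies fit together within unit capacity. Finally, $2^i\le2\log_2k$ and $i^2=O(\sqrt{\log k})$, which gives the stated bound. ∎

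**Proof of Theorem 3(a).** Take $T=G/\varepsilon^2$. Give each flow of batch $n$ the constant nominal rate $D_e/\tau_\ell$ throughout round $n+1$. Keep the admission rule, applied to every link of the route, and keep the rescue lane.

The nominal load of a link $p$ is a Poisson sum with terms at most $1/T$ and mean at most $\rho_p$. Planting adds at most $1/T$. By Bernstein's inequality, the load exceeds $\rho_p+\varepsilon/4$ with probability $e^{-\Omega(G)}$.

So, except with negligible probability, some link of a planted coflow fails the admission test for at most an $\varepsilon/5$ fraction of the round in total. In that case the coflow finishes. Lemma 6 now gives expected slowdown $O(T)$. ∎

## 11. LOWER BOUNDS

**Proof of Claim 1.** Let $m=\lfloor k/2\rfloor$. Coflows arrive at rate $2(1-\varepsilon)$. Each contains a unit flow from ingress $i$ to egress $i$ with probability $1/2$, independently over $i$. Empty coflows are discarded, so all sizes equal 1.

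Consider a window of length $\tau=a\varepsilon^{-2}\ln m$, where $a$ is a small constant. With probability at least $1/2$, it contains $N\ge2(1-\varepsilon)\tau-2\sqrt\tau$ arrivals, counting empty ones. For small $\varepsilon$ we then have $N\ge\ln m$. The maximum of $m$ independent $\mathrm{Bin}(N,\frac12)$ variables has mean $N/2+\Omega(\sqrt{N\ln m})$.

At the end of the window, the largest port backlog therefore has conditional mean at least

$$\Omega(\sqrt{\tau\ln m})-\sqrt\tau-\varepsilon\tau=\Omega(\varepsilon^{-1}\ln m).$$

The number of unfinished coflows is at least this backlog. Integrating over time and dividing by the arrival rate, which is at most 2, proves the claim. ∎

**Proof of Theorem 2.** Let the ingress ports be the $r$-subsets of $\{1,\dots,2r+1\}$, and let the egress ports be the $(r+1)$-subsets. A coflow of type $i$ has a unit flow from $S$ to $S\cup\{i\}$ for every $r$-subset $S$ with $i\notin S$. Each port is used by $r+1$ types. If each type arrives at rate $\rho/(r+1)$, the load is $\rho$.

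Suppose that the first coflow in the order has type $i$ and that all its flows are unfinished. Its flows form a matching, so an order-preserving design serves each of them at rate 1. This blocks every other flow $S\to S\cup\{j\}$: at the ingress port if $i\notin S$, and at the egress port if $i\in S$.

It follows that the flows of each coflow always have equal remaining sizes, and that only one coflow is served at a time. At most $t$ coflows finish by time $t$. But coflows arrive at rate $\rho(2r+1)/(r+1)>1$. ∎

**Proof of Theorem 3(b).** We use the following result [18, 19]. There are $\exp(\Omega(\log^2n/\log\log n))$ vectors $u_i\in\mathbb Z_6^n$ with $\langle u_i,u_i\rangle=0$ and $\langle u_j,u_i\rangle\in\{1,3,4\}$ for $j\ne i$. Take $N=\lceil1000/\varepsilon^2\rceil$ of them. For this, $n=\varepsilon^{-o(1)}$ suffices.

Let $\nu$ be an even integer within 2 of $\ln(1/\varepsilon)$. Choose $a_1,\dots,a_N\in\mathbb Z_6^{n'}$ so that any $\nu$ of them are linearly independent modulo 2 and modulo 3. A greedy choice works with $n'=O(\nu\log N)$. Put $v_i=(u_i,0)$ and $w_i=(u_i,a_i)$ in $X=\mathbb Z_6^{n+n'}$. For uniform $x\in X$, the values $\langle w_i,x\rangle$ are uniform and $\nu$-wise independent.

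*Network and workload.* The links are $\{0,1,2,3\}\times X$. Route $(i,x)$ consists of the four links $(l,\,x+lv_i)$. A coflow of type $(i,c)$, with $c\in\mathbb Z_6$, has a unit flow on each route $(i,x)$ with $\langle w_i,x\rangle=c$. We call $i$ its *index*. Such a coflow uses one sixth of the links, once each, so it has size 1. Types are uniform and the total arrival rate is $6(1-\varepsilon)$, so every link has load $1-\varepsilon$.

*Test functions.* Let $\omega=e^{\pi\sqrt{-1}/3}$. Let $P(z)=\sum_{l=0}^3b_lz^l$ be the cubic with roots $\omega,\omega^3,\omega^4$ and with $P(1)=1$. Then $|b_l|\le1$. Define

$$\chi_{i,c}(l,x)=\mathrm{Re}\big(b_l\,\omega^{\langle w_i,x\rangle-c}\big).$$

Its sum along route $(j,x)$ is $\mathrm{Re}\big(\omega^{\langle w_i,x\rangle-c}P(\omega^{\langle u_i,u_j\rangle})\big)$. This sum is 0 when $j\ne i$. It is 1 for the flows of type $(i,c)$, and it is always at least $-1$.

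*Good coflows.* Let $W=a\varepsilon^{-2}/\ln(1/\varepsilon)$ for a small constant $a$. Suppose that the mean slowdown is below $W/1000$. Call a coflow *isolated* if no other coflow with its index arrives within time $W$ of it. Call it *good* if it is isolated and finishes within $W$ of its arrival. Over a long horizon, the expected fraction of coflows that are not good is at most $12W/N+1/1000<1/50$.

The time average of the expected number of unfinished coflows is bounded. So there are arbitrarily long horizons at whose end that expected number is bounded. Fix such a horizon. From now on, $\mathbb E$ averages over the randomness, a uniform time in the horizon, and a uniform link.

Let $f\in[0,1]$ be the rate carried by the link. Then $\mathbb E(1-f)\le2\varepsilon$. Coflows that are not good contribute at most $1/50$ to $\mathbb Ef$.

*The contradiction.* At time $t$, let $Z$ be the sum of $\chi_{i,c}$ over the isolated coflows that arrived in $[t-W,t]$. These coflows have distinct indices. The sum of $Z$ along a route is therefore 1 for any flow of a good coflow in service, and at least $-1$ for every flow. Hence

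$$4\,\mathbb E[fZ]\ge1-2\varepsilon-2/50\ge1/2.$$

On the other hand, fix the arrivals and a layer $l$. Then $Z$ is a sum of $\nu$-wise independent terms that have mean zero and are bounded by 1. Their number is at most a Poisson variable of mean $6W$. The standard moment bounds for such sums and for Poisson variables give $\|Z\|_\nu=O(\sqrt{\nu(W+\nu)})$. Since $\mathbb EZ=0$, Hölder's inequality gives

$$\mathbb E[fZ]=-\mathbb E[(1-f)Z]\le(2\varepsilon)^{1-1/\nu}\|Z\|_\nu=O\big(\varepsilon\sqrt{\nu(W+\nu)}\big)=O(\sqrt a)+o(1).$$

For small $a$ and $\varepsilon$, the two bounds on $\mathbb E[fZ]$ contradict each other. ∎
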